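\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\pt}{\partial}
\newcommand{\La}{\Lambda}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Observability Uniform in the P\'eclet Number for a Class of Non-Separable Kolmogorov-Type Equations and Steady Planar Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

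\begin{abstract}
We study observability for parabolic equations with a steady drift of amplitude $A$, without separation of variables. On $\T_x\times(0,1)_y$ we treat Kolmogorov-type equations whose diffusion and speed behave like $y^\alpha$ and $y^\gamma$, with $0\le\alpha<1$ and $0<\gamma<2-\alpha$. The coefficients are independent of time, Lipschitz in $y$ and only measurable in $x$. If the speed has nondegenerate shear, the equation is observable from the wall $y=1$ in every time, uniformly in $A$.

We then treat $\pt_t\vp+Au\cdot\nabla\vp=\Delta\vp$ for a smooth incompressible planar flow $u$ with nondegenerate walls, observed from an open set containing the interior stagnation points, if there are any. In any fixed time the observability constant is at most $\exp(CA^{2/3})$, and the exponent is optimal. It is bounded independently of $A$ if no unobserved streamline is a critical point of the period. Conversely, an interior critical streamline of finite order, away from the observation set, forces growth at least $\exp(c\sqrt A)$ for small times. The main tool is a Carleman estimate whose constants do not depend on $A$.

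\vspace{3mm}\noindent\textbf{Keywords:} Uniform observability, Kolmogorov-type equation, Large P\'eclet number, Carleman estimates, Enhanced dissipation.
\end{abstract}

\section{Introduction}

The heat equation in a bounded domain is null controllable in any time from any nonempty open set \cite{FI,LR}. By duality, this amounts to an observability inequality whose best constant is the cost of the control \cite{Coron}. Much less is known when a transport term replaces the diffusion in one direction, or dominates it.

The first situation is that of Kolmogorov-type equations, which are related to the linearized Crocco equation \cite{MRV}. Observation from horizontal strips or walls was studied in \cite{B,BHHR,BZ,DR}. A linear drift gives observability in every time, while a quadratic drift with unobserved critical line requires a positive time. Obstructions for vertical strips are given in \cite{Koenig}. Yang, Gu, Zhou and Shokor \cite{YGZS} recently proved boundary observability for the linear drift with the degenerate diffusion $\pt_y(y^\alpha\pt_y)$. These positive results use Fourier analysis in the horizontal variable, so the coefficients cannot depend on it. For the related Grushin equation, this restriction was removed in \cite{BHT} under an analyticity assumption.

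The second situation is that of a large P\'eclet number $A$. After rescaling time, it is the vanishing viscosity problem of \cite{CG}; see also \cite{GL,KL,LL}. When a trajectory stays away from the observation set, the cost in times of order $1/A$ is at least $e^{cA}$ \cite{GL}. In a fixed time, and for a general flow with unobserved closed streamlines, we know of no upper bound better than $e^{CA}$. Such flows are known to enhance dissipation \cite{BCM,CKRZ,DJS}. However, they do not speed up the decay of streamline averages, and outside symmetric geometries they couple all angular modes.

In this paper, both situations are treated by one method. Let $\T=\R/2\pi\mathbb Z$ and $\Omega=\T_x\times(0,1)_y$. For $A\ge1$ and $\ve\in[0,1]$, consider
\begin{equation}\label{eq}
\begin{cases}
\rho\,\vp_t+Ay^\gamma\vp_x-(y^\alpha a\,\vp_y)_y-\ve(d\,\vp_x)_x+y^{\alpha/2}q_1\vp_y+q_0\vp=0,&\mbox{in }\Omega\times(0,T),\\
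\vp=0,&\mbox{on }\pt\Omega\times(0,T).
\end{cases}
\end{equation}
The coefficients are real measurable functions of $(x,y)$. We always assume the following.
\begin{itemize}
\item[(H1)] Either $0\le\alpha<1$ and $0<\gamma<2-\alpha$, or $\alpha=\gamma=0$.
\item[(H2)] The functions $\rho,a,d$ lie between two positive constants, their derivatives $\pt_y$ and $\sqrt\ve\,\pt_x$ are bounded, and $q_0,q_1$ are bounded. For $\ve=0$, no regularity in $x$ is required.
\end{itemize}
The speed in \eqref{eq} is $Ay^\gamma/\rho$. Its shear is nondegenerate, pointwise or on average, if one of the next two conditions holds.
\begin{itemize}
\item[(S)] For some $c>0$, one has $\gamma\rho-y\rho_y\ge c$ if $\gamma>0$. If $\gamma=0$, one has $\rho_y\ge c$ in $\Omega$ or $\rho_y\le-c$ in $\Omega$.
\item[(S$'$)] $\ve=1$, and (S) holds for the average $\bar\rho(y)=\frac1{2\pi}\int_\T\rho\,\mathrm dx$.
\end{itemize}
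Under (S) or (S$'$), Theorem~\ref{T1} shows that \eqref{eq} is observable from $y=1$ in every time, uniformly in $A$ and $\ve$. After $x\mapsto-x$, the theorem of \cite{YGZS} is the case $\gamma=A=\rho=a=1$, $\ve=q_0=q_1=0$.

Next, let $\cO$ be a smooth bounded connected domain of $\R^2$ or $\T\times\R$. Let $u=\nabla^\perp\psi\in C^\infty(\overline\cO)$ be tangent to $\pt\cO$, and let $\omega\subset\cO$ be open and nonempty. For
\begin{equation}\label{ad}
\pt_t\vp+Au\cdot\nabla\vp-\Delta\vp=0\ \mbox{ in }\cO\times(0,T),\qquad \vp=0\ \mbox{ on }\pt\cO\times(0,T),
\end{equation}
let $\cM(T,A)$ be the best constant in
\[
\|\vp(T)\|_{L^2(\cO)}\le\cM(T,A)\,\|\vp\|_{L^2(\omega\times(0,T))}.
\]
It is the cost of null control for the flow $-u$. Let $K\subset\overline\cO$ be the compact set of points whose orbit under $u$ never meets $\omega$. Near a closed streamline, the period $\Pi$ is a smooth function of $\psi$. We use two conditions.
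\begin{itemize}
\item[(F)] Every zero of $u$ in $\cO$ lies in $\omega$. On each component of $\pt\cO$, either $u\ne0$ everywhere, or $u=0$ and $\pt_nu\ne0$ everywhere (a no-slip wall).
\item[(T)] $\Pi'\ne0$ on every closed streamline contained in $K$, including those in $\pt\cO$.
\end{itemize}
Our main result, Theorem~\ref{T2}, gives for every $T>0$
\[
\cM(T,A)\le\exp(C_TA^{2/3})\ \mbox{ under (F)},\qquad
\sup_{A\ge1}\cM(T,A)<\infty\ \mbox{ under (F) and (T)}.
\]
For example, take an annulus of any shape and a nonvanishing flow on its closure with $\Pi'\ne0$. Then every small disc observes \eqref{ad} in every time, at a cost independent of $A$. Theorem~\ref{T3} shows that the exponent $2/3$ is optimal. It also shows that (T) cannot be dropped: if $\Pi'$ has a zero of finite order on a closed streamline in $\cO\setminus\overline\omega$, then $\cM(T,A)\ge e^{c\sqrt A}$ for small $T$ and large $A$.

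The proofs use the time frequency in place of the horizontal frequency. Exploiting time independence through Carleman estimates at bounded time frequencies is in the spirit of \cite{Tataru}. We express enhanced dissipation by a resolvent bound, as in \cite{Wei}, and conclude by the telescoping argument of \cite{Miller}. The cases left open are listed in Remark~\ref{R2}.

The paper is organized as follows. Section~\ref{S2} gives the functional setting and the reduction of \eqref{ad} to \eqref{eq}. Section~\ref{S3} proves the Carleman estimate. Section~\ref{S4} contains the dissipation estimate, the observability inequalities and the lower bounds. The principal new statements are Proposition~\ref{P1}, Lemma~\ref{Lfreq}, and Theorems~\ref{T1}--\ref{T3}.

\section{Preliminaries}\label{S2}

Functions are complex-valued. Positive constants $c,C$ depend only on the exponents and on the bounds in (H2), (S), (S$'$), or on $(\cO,u,\omega)$. They do not depend on $A$, $\ve$, $T$ or the time frequency $\tau$.

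\subsection{Weighted Sobolev spaces and mild solution}

Let $H=L^2(\Omega,\rho\,\mathrm dx\,\mathrm dy)$, with norm $\|\cdot\|$. Set
\begin{align*}
E(w)&=\int_\Omega y^\alpha|w_y|^2+\ve|w_x|^2+|w|^2,\\
\mathfrak a(w,v)&=\int_\Omega y^\alpha a\,w_y\bar v_y+\ve d\,w_x\bar v_x+(y^{\alpha/2}q_1w_y+q_0w)\bar v,
\end{align*}
and let $V$ be the closure of $C_0^\infty(\Omega)$ for the norm $E^{1/2}$. On $V$ we have Hardy's inequality
\[
\int_\Omega y^{\alpha-2}|w|^2\le\frac4{(1-\alpha)^2}\int_\Omega y^\alpha|w_y|^2.
\]
Replacing $q_0$ by $q_0+C\rho$ multiplies solutions by $e^{-Ct}$. We may therefore assume that $\re\mathfrak a(w,w)\ge cE(w)$. No replacement is needed when $q_0=q_1=0$. Write \eqref{eq} as $\vp_t+L\vp=0$, with $D(L)=\{w\in V:Lw\in H\}$.

\begin{lemma}\label{Lwp}
The operator $-L$ generates a contraction semigroup on $H$. Let $w\in D(L)$, $\tau\in\R$ and $F=(L+i\tau)w$. Then
\begin{equation}\label{energy}
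E(w)+\int_\Omega y^{\alpha-2}|w|^2\le C\|F\|\|w\|.
\end{equation}
For every real smooth $\chi(y)$ vanishing near $y=0$,
\begin{equation}\label{cacc}
\int_\Omega\chi^2y^\alpha|w_y|^2\le C\int_\Omega\chi^2|F||w|+(\chi^2+y^\alpha\chi_y^2)|w|^2.
\end{equation}
On each set $\T\times(y_0,1)$ with $y_0>0$, one has $w_x,w_{yy}\in L^2$, and $w\in H^2$ if $\ve>0$.
\end{lemma}

\begin{proof}
If $w\in D(L)$, then $y^\gamma w_x\in V'$. Mollification in $x$ gives
\[
\re\langle y^\gamma w_x,w\rangle=\re\langle y^\gamma w_x,\chi^2w\rangle=0.
\]
Testing the equation with $w$ and with $\chi^2w$ yields accretivity, \eqref{energy} and \eqref{cacc}. For $\ve>0$, the operator $L+1$ is onto by the Lax--Milgram theorem. For $\ve=0$, add $-\ve'\pt_x^2$ to $\rho L$ and take a weak limit in $V$ as $\ve'\to0$. The Lumer--Phillips theorem gives the semigroup.

For $\ve>0$, the last assertion is elliptic regularity. For $\ve=0$, the function $v=\chi w$ solves
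\[
Av_x-(y^{\alpha-\gamma}a\,v_y)_y\in L^2.
\]
This is a uniformly parabolic equation with time variable $x$, and its coefficient is Lipschitz in $y$. Cut off in $x$, use Galerkin's method with the sine basis, and test with $-v_{yy}$. This shows that the unique weak solution has $v_{yy}\in L^2$, and hence $v_x\in L^2$.
\end{proof}

By the closed graph theorem, the flux $\cC w=w_y(\cdot,1)$ is bounded from $D(L)$ to $L^2(\T)$. We shall use the notation
\begin{equation}\label{zdef}
z=y^{1-\alpha/2},\quad \nu=\frac\alpha{2-\alpha},\quad g=\frac{2\gamma}{2-\alpha}\in[0,2),\quad
\zeta=\begin{cases}z,&\gamma>0,\\1+z,&\gamma=0.\end{cases}
\end{equation}
Then $y^\gamma=\zeta^g$, $\mathrm dy=(1+\nu)\zeta^\nu\mathrm dz$, $y^{\alpha-2}=z^{-2}$ and $y^{\alpha/2}\pt_y=(1+\nu)^{-1}\pt_z$. In particular, $\rho,a,d$ are Lipschitz in $z$. We fix $m$ and $p$ with
\begin{equation}\label{mdef}
m\ge3,\qquad m>\frac{2-\alpha+\gamma}{2-\alpha-\gamma},\qquad p=\frac{m-1}{m+1}.
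\end{equation}
Thus $\frac12\le p<1$ and $p>\frac g2$.

\subsection{Streamline coordinates}

Let $\Psi_t$ be the flow of $u$.

\begin{lemma}\label{Lgeo}
Assume {\rm(F)}. There are disjoint closed invariant annuli $\cO_1,\dots,\cO_J\subset\overline\cO$, smooth functions $\chi_j$ supported in $\cO_j$, and a compact set $B\subset\overline\cO\setminus K$ with the following properties.

{\rm(1)} In suitable coordinates on $\cO_j$, equation \eqref{ad} has the form \eqref{eq} with smooth coefficients, $\alpha=q_0=q_1=0$, $\gamma\in\{0,1\}$ and $\ve=1$. If {\rm(T)} holds, so does {\rm(S$'$)}.

{\rm(2)} The function $\chi_j$ depends only on $y$. It vanishes near $y=1$, and also near $y=0$ unless this edge lies in $\pt\cO$. The function $\chi_0=1-\sum_{j\ge1}\chi_j$ is supported in the interior of $B$.

{\rm(3)} There are finitely many discs $\omega_i\Subset\omega$ and times $r_i\ge0$ with $B\subset\bigcup_i\Psi_{r_i}(\omega_i)$.
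\end{lemma}

\begin{proof}
Near a no-slip wall on which $\psi=\psi_0$, the function $|\psi-\psi_0|^{1/2}$ is a smooth defining function. Hence the wall has a collar foliated by closed streamlines. The closure of any orbit of $K$ outside these walls therefore contains no zero of $u$. Near a limit point of such an orbit, its level set of $\psi$ is a single arc, so the orbit is closed.

Let $U$ be the union of the no-slip walls and the closed streamlines. Under (T), keep only the streamlines with $\Pi'\ne0$. By the formula for $\Pi$ below, these include all streamlines near a no-slip wall. Thus $U$ is a relatively open neighbourhood of $K$. Collapsing each wall and each streamline of $U$ to a point gives a one-dimensional manifold on which $\psi$ is locally injective. Its components are therefore intervals.

It follows that $K$ is covered by finitely many disjoint closed annuli, each edge of which is a wall or a streamline outside $K$. If both edges of an annulus are walls, that annulus is $\overline\cO$, and we split it by removing a thin band of streamlines that meet $\omega$. Each annulus now has an edge outside $K$, which we call $y=1$. Choose $\chi_j$ equal to one near $K\cap\cO_j$ and zero near the edges outside $K$. This gives (2).

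Let $\psi_0$ be the value of $\psi$ on the other edge. Put $\gamma=1$ if that edge is a no-slip wall, and $\gamma=0$ otherwise. Define $y\in[0,1]$ by $|\psi-\psi_0|=c_jy^{1+\gamma}/(1+\gamma)$. Choose $x\in\T$ constant along the gradient lines of $y$ and increasing along $u$. The metric is $e_1^2\mathrm dx^2+e_2^2\mathrm dy^2$, and
\[
e_1e_2\,u\cdot\nabla=c_jy^\gamma\pt_x,\qquad
e_1e_2\,\Delta=\pt_y\frac{e_1}{e_2}\pt_y+\pt_x\frac{e_2}{e_1}\pt_x.
\]
This is \eqref{eq} with $\rho=e_1e_2/c_j$. Since $\Pi=2\pi\bar\rho(y)y^{-\gamma}$, we obtain (1).

Suppose that the backward orbit of a point never meets $\omega$. Its backward limit set then lies in $K\subset U$. As $U$ is open and invariant, the point lies on a wall or a closed streamline, and so it belongs to $K$. Compactness of $B$ now gives (3).
\end{proof}

\section{Carleman estimate}\label{S3}

\subsection{Conjugate operator decomposition}

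For $s>0$, and a constant $\lambda\ge0$ fixed below, let
\begin{equation}\label{weight}
\sigma(z)=s\,\zeta^pe^{\lambda z},\qquad \Phi(z)=\int_0^z\sigma,\qquad k=\frac{\sigma'}\sigma=\frac p\zeta+\lambda.
\end{equation}
Let $w\in D(L)$ vanish near $z=0$, and put $F=(L+i\tau)w$. Assume that, for some $M\ge1$,
\begin{equation}\label{large}
\zeta\sigma\ge M\quad\mbox{and}\quad\sigma^2\ge M|\tau|\qquad\mbox{on the support of }w.
\end{equation}
Set $b=(1+\nu)^{-2}a$ and $v=e^\Phi\zeta^{\nu/2}w$. Since $(y^\alpha aw_y)_y=\zeta^{-\nu}(\zeta^\nu b\,w_z)_z$, we have
\[
e^\Phi\zeta^{\nu/2}\rho F=P_1v+P_2v+P_3v,
\]
where
\begin{align*}
P_1v&=\sum_{i=1}^3P_{1i}v=-b\,v_{zz}-b\sigma^2v-\ve(d\,v_x)_x,\\
P_2v&=\sum_{j=1}^3P_{2j}v=2b\sigma v_z+A\zeta^gv_x+i\tau\rho v.
\end{align*}
The remainder contains neither $A$ nor $\tau$. As $\zeta\sigma\ge1$, it satisfies
\[
|P_3v|\le C\zeta^{-1}[v],\qquad\mbox{where }[v]=|v_z|+\sqrt\ve\,|v_x|+\sigma|v|.
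\]

\subsection{Computation}

In this section, integrals are taken with respect to $\mathrm dx\,\mathrm dz$. We compute the cross terms with the weight $1/b$:
\[
I_{ij}=\re\int b^{-1}P_{1i}v\,\overline{P_{2j}v},\qquad I=\sum_{i,j}I_{ij},\qquad
\mathcal B=\int_\T b\sigma|v_z|^2\Big|_{z=1}\mathrm dx.
\]
The following identities hold for smooth $v$ vanishing at $z=1$ and near $z=0$. They extend to our $v$ by density and Lemma~\ref{Lwp}.

(1) Integration by parts in $z$ gives
\[
I_{11}=\int(b\sigma)_z|v_z|^2-\mathcal B,\qquad
I_{12}=\re\int\frac g\zeta\,v_z\,\overline{A\zeta^gv_x},\qquad
I_{13}=\tau\im\int\rho_zv_z\bar v.
\]

(2) Since $\sigma$ does not depend on $x$,
\[
I_{21}=\int(b\sigma^3)_z|v|^2,\qquad I_{22}=I_{23}=0.
\]

(3) Integration by parts in $x$, followed for $I_{31}$ by one in $z$, gives
\begin{gather*}
I_{31}=-\ve\int(d\sigma)_z|v_x|^2,\qquad
I_{32}=\frac\ve2\int A\zeta^g\Big(\frac1{bd}\Big)_xd^2|v_x|^2,\\
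I_{33}=\ve\tau\im\int d\Big(\frac\rho b\Big)_xv_x\bar v.
\end{gather*}

(4) Put $X=b\sigma|v_z|^2$, $Y=b\sigma^3|v|^2$, $Z=\ve d\sigma|v_x|^2$ and $h=2k+\frac g{2\zeta}$. Then
\[
\int h\,(X-Y+Z)=\re\int h\sigma\bar v\,P_1v-\re\int(bh\sigma)_zv_z\bar v.
\]

\subsection{Estimate}

(5) Let $G=X+Y+Z$, which is comparable to $\sigma[v]^2$, and let
\[
\mathcal E=\int\zeta^{-1}[v]\Big(|P_1v|+|P_2v|+|\tau||v|+\zeta^{-1}[v]\Big).
\]
The amplitude $A$ appears only in $I_{12}$ and $I_{32}$. In both terms we substitute
\[
A\zeta^gv_x=-2b\sigma v_z+P_2v-i\tau\rho v.
\]
Using (H2), we get
\[
I_{12}\ge-\int\frac{2g}\zeta X-C\mathcal E,\qquad
|I_{32}|+|I_{13}|+|I_{33}|\le C\int G+C\mathcal E,
\]
with constants independent of $\lambda$. Adding the other terms, we find $C_0$, independent of $\lambda$, such that
\[
I+\mathcal B\ge\int\Big(k-\frac{2g}\zeta\Big)X+3kY-kZ-C_0G\;-\;C\mathcal E.
\]
Fix $\lambda=C_0$. By (4), $|\int h(X-Y+Z)|\le C\mathcal E$. After adding this integral, and leaving $C_0G$ aside, the coefficients of $X$, $Y$ and $Z$ are
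\[
3\Big(k-\frac g{2\zeta}\Big),\qquad k-\frac g{2\zeta},\qquad k+\frac g{2\zeta}.
\]
Each is at least $(p-\frac g2)\zeta^{-1}+C_0$. Therefore
\begin{equation}\label{cross}
I+\mathcal B\ge\Big(p-\frac g2\Big)\int\zeta^{-1}G-C\mathcal E.
\end{equation}

(6) By \eqref{large}, both $\zeta^{-2}[v]^2$ and $\zeta^{-1}[v]|\tau||v|$ are at most $CM^{-1}\zeta^{-1}G$. Hence
\[
\mathcal E+\int|P_3v|^2\le CM^{-1/2}\int\zeta^{-1}G+|P_1v|^2+|P_2v|^2.
\]
We insert this and \eqref{cross} in
\[
\int b^{-1}|P_1v+P_2v|^2=\int b^{-1}\big(|P_1v|^2+|P_2v|^2\big)+2I.
\]
For large $M$, we obtain $\int\zeta^{-1}G\le C\int e^{2\Phi}\zeta^\nu|F|^2+C\mathcal B$. Returning to $w$ proves the following proposition.

\begin{proposition}\label{P1}
Assume {\rm(H1)} and {\rm(H2)}. There are $\lambda,M,C$, independent of $A,\ve,\tau,s$, such that
\begin{equation}\label{carleman}
\big\|\zeta^{-1/2}\sigma^{3/2}e^\Phi w\big\|\le C\big\|e^\Phi(L+i\tau)w\big\|+C\sigma(1)^{1/2}e^{\Phi(1)}\|\cC w\|_{L^2(\T)}
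\end{equation}
for every $w\in D(L)$ that vanishes near $y=0$ and satisfies \eqref{large}.
\end{proposition}

\begin{remark}
The splitting is the classical one \cite{FI}, with $x$ in the role of time. Without the weight $1/b$, the cross term would contain $Ab_x|v_z|^2$ and $Ab_x\sigma^2|v|^2$, and absorbing them would require $s\gtrsim A$. The argument is two-dimensional: the only derivative tangent to the level sets of $\Phi$ is the drift itself.
\end{remark}

\section{Observability}\label{S4}

For \eqref{eq}, put $A_*=0$ if (S) or (S$'$) holds. Otherwise we assume $\ve=1$ and put $A_*=A$. For \eqref{ad}, put $A_*=0$ if (T) holds and $A_*=A$ otherwise. Set
\[
\Theta(T)=T^{-m}+A_*^{2/3}T^{-1/3},\qquad\langle\tau\rangle=1+|\tau|.
\]

\subsection{A uniform a priori estimate}

If $\gamma>0$, then by (H2) the inequality in (S) holds in some layer $z<z_1$, with $0<z_1\le1$. If $\gamma=0$, put $z_1=0$.

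\begin{lemma}\label{Ldiss}
Let $w\in D(L)$, $\tau\in\R$ and $F=(L+i\tau)w$. Then
\begin{align}
\int_{\{z<z_1\}}(|\tau|/z)^{2/3}|w|^2\,\mathrm dx\,\mathrm dy&\le C\|F\|\|w\|,\label{d1}\\
|\tau|^{2/3}\|w\|&\le C\|F\|\qquad\mbox{under {\rm(S)} or {\rm(S$'$)}},\label{d2}\\
\min\{|\tau|,\tau^2/A^2\}\,\|w\|&\le C\|F\|\qquad\mbox{if }\ve=1.\label{d3}
\end{align}
Consequently,
\begin{equation}\label{d4}
\|w\|\le C(1+A_*)^{4/3}\langle\tau\rangle^{-2/3}\|F\|.
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1}. An estimate on a short interval.

Let $\gamma>0$, and suppose that the inequality in (S) holds for $y\in[\eta/2,\eta]$ and that $|\tau|\ge\eta^{\alpha-2}$. Divide this block into equal intervals $I$ of length $\ell\asymp(\eta^{1+\alpha}/|\tau|)^{1/3}$. On the block,
\[
r:=\eta^\alpha\ell^{-2}\asymp|\tau|\ell/\eta\asymp(|\tau|/z)^{2/3}.
\]
Take smooth $\phi_1,\phi_2\ge0$ of integral one, compactly supported in the first and last thirds of $I$, with $|\phi_j|+\ell|\phi_j'|\le C/\ell$. Define
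\[
f_j(x)=\int w\phi_j\,\mathrm dy,\qquad v=\ell\,(\eta/y)^\gamma(\phi_1f_2-\phi_2f_1).
\]
A subscript $I$ denotes integration over $\T\times I$. We have $\|v\|_I\le C\|w\|_I$ and $E_I(v)\le C(r\|w\|_I^2+E_I(w))$. Consider the identity
\begin{equation}\label{weak}
\int(i\tau\rho w+Ay^\gamma w_x)\bar v+\mathfrak a(w,v)=\int\rho F\bar v.
\end{equation}
Its transport term is $A\ell\eta^\gamma\int_\T(f_1'\bar f_2-f_2'\bar f_1)\,\mathrm dx$, which is real. With $h=\rho y^{-\gamma}$, the imaginary part of the term containing $\tau$ is
\[
\tau\ell\eta^\gamma\iiint\big(h(x,y)-h(x,y')\big)\re\big(w(x,y)\bar w(x,y')\big)\phi_1(y)\phi_2(y')\,\mathrm dy\,\mathrm dy'\,\mathrm dx.
\]
By (S), the difference $h(x,y)-h(x,y')$ has a fixed sign and size $\asymp\ell\eta^{-\gamma-1}$. For $y,y'\in I$ we also have
\[
\re\big(w(x,y)\bar w(x,y')\big)\ge\frac1{2\ell}\int_I|w|^2\mathrm dy-\frac{3\ell}2\int_I|w_y|^2\mathrm dy.
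\]
The imaginary part of \eqref{weak} therefore gives
\[
r\|w\|_I^2\le C\big(E_I(w)+\|F\|_I\|w\|_I+E_I(w)^{1/2}E_I(v)^{1/2}\big).
\]
By Young's inequality,
\begin{equation}\label{local}
r\|w\|_I^2\le C\big(E_I(w)+\|F\|_I\|w\|_I\big).
\end{equation}
If $\alpha=\gamma=0$, (S) holds and $|\tau|\ge1$, the same argument applies with $\eta=1$ and the single block $[0,1]$.

{\it Step 2}. Summation.

Sum \eqref{local} over the intervals and the dyadic blocks, and use \eqref{energy}. On blocks with $|\tau|<\eta^{\alpha-2}$ we have $(|\tau|/z)^{2/3}\le Cz^{-2}$, so \eqref{energy} applies directly. This proves \eqref{d1}, and \eqref{d2} under (S).

Under (S$'$), use the angle $\theta=\bar\rho(y)^{-1}\int_0^x\rho(x',y)\,\mathrm dx'$. The map $(x,y)\mapsto(\theta,y)$ is bi-Lipschitz. Since $\ve=1$, it changes each $E_I$ by a bounded factor. The first integral in \eqref{weak} becomes $\int(i\tau\bar\rho w+Ay^\gamma w_\theta)\bar v\,\mathrm d\theta\,\mathrm dy$. Step 1 used $\mathfrak a$ only through the bound $|\mathfrak a(w,v)|^2\le CE_I(w)E_I(v)$, so it applies in the new coordinates.

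{\it Step 3}. The estimate without shear.

If $\ve=1$, then \eqref{weak} with $v=w$ and \eqref{energy} give
\[
|\tau|\|w\|^2\le C\|F\|\|w\|+CA\|F\|^{1/2}\|w\|^{3/2}.
\]
This is \eqref{d3}. Finally, \eqref{d4} follows from $\|w\|\le C\|F\|$ together with \eqref{d2}, or with \eqref{d3} for $|\tau|\ge A^2$.
\end{proof}

\subsection{From stationary estimates to the evolution}

Let $-L$ generate a contraction semigroup on an $L^2$ space, and let $\cC$ be bounded from $D(L)$ to a Hilbert space. For $\La,S\ge1$, we say that $(L,\cC)$ has \emph{property $\cP(\La,S)$} if there are functions $W_\tau$, $\tau\in\R$, with
\[
1\le W_\tau\le e^S,\qquad|\log W_\tau-\log W_{\tau'}|\le\frac S\La|\tau-\tau'|,
\]
such that for all $w\in D(L)$ and $\tau\in\R$, with $F=(L+i\tau)w$,
\begin{align}
\La\|W_\tau w\|&\le\|W_\tau F\|+e^S\|\cC w\|,\label{Pa}\\
\|w\|&\le e^S\big(\langle\tau\rangle^{-2/3}\|F\|+\|\cC w\|\big).\label{Pb}
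\end{align}

\begin{lemma}\label{Lglue}
The operator of \eqref{eq}, with $\cC w=w_y(\cdot,1)$, has property $\cP(\La,S)$ for every $\La\ge1$, with
\begin{equation}\label{Sdef}
S=C\big(\La^{m/(m+1)}+A_*^{1/2}\La^{1/4}\big).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{Pb} follows from \eqref{d4}. For \eqref{Pa}, we use dissipation below a height $z_0$ and the Carleman estimate above it. With a large constant $\kappa$, set
\begin{gather*}
\tau_*=\La^{3/2}+A_*\La^{1/2},\qquad s=\kappa\big(\La^{(1+p)/2}+\tau_*^{1/2}\big),\\
z_0(\tau)=\min\Big\{1,\ \max\Big\{\La^{-1/2},\ \min\Big\{\frac{z_1}4,\frac{|\tau|}{\La^{3/2}}\Big\},\ \frac{|\tau|}{\tau_*}-1\Big\}\Big\},\\
W_\tau=\exp\Phi(\max\{z,z_0(\tau)\}).
\end{gather*}
Since $\frac{1+p}2=\frac m{m+1}\ge\frac34$, the parameter $s$ has the size \eqref{Sdef}. Moreover, $\Phi$ is $Cs$-Lipschitz and $z_0$ is $\La^{-3/2}$-Lipschitz. Thus $W_\tau$ satisfies the required bounds.

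{\it Step 1}. The lower region. We claim that
\begin{equation}\label{low}
\La\|v\|\le C\|(L+i\tau)v\|\qquad\mbox{for all }v\in D(L)\mbox{ supported in }z\le4z_0.
\end{equation}
If the maximum defining $z_0$ is its first entry, use \eqref{energy}. If it is the second, use \eqref{d1}. If it is the third, then $|\tau|\ge\tau_*$, and \eqref{d2} or \eqref{d3} applies. When $z_0=1$, the weight is constant and \eqref{low} is all we need. Assume from now on that $z_0<1$, so that $|\tau|<2\tau_*$.

{\it Step 2}. The upper region. For $z\ge z_0/4$ we claim that
\begin{equation}\label{up}
z\sigma\ge c\kappa,\qquad\sigma^3\ge c\kappa^3\La^2\zeta,\qquad\sigma^2\ge c\kappa^2|\tau|.
\end{equation}
Note that $z\ge\La^{-1/2}/4$. If $\gamma=0$, the claim follows from $\sigma\ge s$. If $\gamma>0$, then $p\ge\frac12$ gives
\[
\sigma\ge\kappa\La^{1/2}(z\La^{1/2})^p\ge c\kappa\La^{3/4}z^{1/2}.
\]
This implies the first two inequalities, and the third when $|\tau|\La^{-3/2}\le z_1/4$. In the remaining case $z\ge z_1/16$, so $\sigma^2\ge c\kappa^2\tau_*$.

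{\it Step 3}. Gluing. Take cutoffs $0\le\chi_1,\chi_2\le1$ in $z$, with $j$-th derivatives $O(z_0^{-j})$. Let $\chi_1$ vanish for $z\le z_0/4$ and equal one for $z\ge z_0/2$. Let $\chi_2$ equal one for $z\le2z_0$ and vanish for $z\ge4z_0$. They commute with the drift, so
\[
|[L,\chi_j]w|\le C(z_0^{-1}|w_z|+z_0^{-2}|w|).
\]
By \eqref{cacc} and $z_0^{-2}\le\La$,
\[
\|[L,\chi_j]w\|\le C(\|F\|+\La\|w\|),
\]
where for $j=2$ the norms on the right can be restricted to $z\ge3z_0/2$.

Put $W^0=e^{\Phi(z_0)}$. By \eqref{up}, we have $e^\Phi\le e^{-c\kappa}W^0$ for $z\le z_0/2$, and $W^0\le e^{-c\kappa}W_\tau$ for $z\ge3z_0/2$. Also
\[
\max\{e^\Phi,W^0\}=W_\tau\le e^\Phi\chi_1+W^0\chi_2.
\]
For large $\kappa$, \eqref{up} implies \eqref{large} for $\chi_1w$. Apply \eqref{carleman} to $\chi_1w$ and \eqref{low} to $W^0\chi_2w$, and add. With $C_1$ independent of $\kappa$, we get
\[
\La\|W_\tau w\|\le C_1\|W_\tau F\|+C_1e^{-c\kappa}\La\|W_\tau w\|+e^{Cs}\|\cC w\|.
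\]
Fix $\kappa$ so that $C_1e^{-c\kappa}\le\frac12$. The resulting inequality, used with $2C_1\La$ in place of $\La$, gives \eqref{Pa}.
\end{proof}

\begin{lemma}\label{Lfreq}
There is an absolute constant $c_0>0$ with the following property. Let $(L,\cC)$ satisfy $\cP(\La,S)$, let $0<T\le1$, and assume $S+\log\La\le c_0\La T$. Then every $\vp(t)=e^{-tL}\vp(0)$ with $\vp(0)\in D(L)$ satisfies
\[
\|\vp(T)\|\le e^{\La T/20}\|\cC\vp\|_{L^2(0,T)}+e^{-\La T/20}\|\vp(0)\|.
\]
\end{lemma}

\begin{proof}
Set $\mu=\La T/(5\pi)$, which is at least one for small $c_0$. Define
\[
\vartheta(t)=e^{-\mu(1+\cos(2\pi t/T))},\qquad\tau_n=\frac{2\pi n}T,\qquad
w_n=\frac1T\int_0^T\vartheta\vp\,e^{-i\tau_nt}\,\mathrm dt\in D(L).
\]
Since $\vartheta'=\frac{2\La}5\sin(2\pi t/T)\vartheta$, the time weight couples only neighbouring frequencies:
\begin{equation}\label{rec}
F_n:=(L+i\tau_n)w_n=-\frac{i\La}5(w_{n-1}-w_{n+1})+\frac{e^{-2\mu}}T\big(\vp(0)-\vp(T)\big).
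\end{equation}
Let $\mathcal R=T^{-1/2}\|\cC\vp\|_{L^2(0,T)}+e^{-2\mu}\|\vp(0)\|$. The last term in \eqref{rec} has norm at most $\La\mathcal R$, and $\sum_n\|\cC w_n\|^2\le\mathcal R^2$.

The ratio of two consecutive weights $W_{\tau_n}$ is at most $e^{2\pi c_0}\le2$. Hence \eqref{Pa} shows that the finite number $Q=\sup_n\|W_{\tau_n}w_n\|$ satisfies
\[
\La Q\le\tfrac45\La Q+2\La e^S\mathcal R.
\]
Thus $Q\le10e^S\mathcal R$, and \eqref{rec} gives $\|F_n\|\le5\La e^S\mathcal R$. Since $\sum_n\langle\tau_n\rangle^{-4/3}\le C$, Parseval's identity and \eqref{Pb} yield
\[
\frac1T\int_0^T\vartheta^2\|\vp\|^2\mathrm dt=\sum_n\|w_n\|^2\le C\La^2e^{4S}\mathcal R^2.
\]
As $\|\vp(t)\|$ is nonincreasing, the left side is at least $c\mu^{-1/2}\|\vp(T)\|^2$. Therefore, with an absolute constant $C$,
\[
\|\vp(T)\|\le C\La^2e^{2S}\big(\|\cC\vp\|_{L^2(0,T)}+e^{-\La T/10}\|\vp(0)\|\big).
\]
For small $c_0$, the prefactor is at most $e^{\La T/20}$.
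\end{proof}

Suppose that $\cP(\La,S)$ holds for all $\La\ge1$, with $S$ as in \eqref{Sdef}. Take $\La=20N/T$. The hypothesis of Lemma~\ref{Lfreq} then holds when $N\ge C_1\Theta(T)$, with $C_1\ge1$ large. We obtain the case $\beta=1$ of
\begin{equation}\label{interp}
\|\vp(T)\|\le e^{\beta N}\|\cC\vp\|_{L^2(0,T)}+e^{-N}\|\vp(0)\|,\qquad0<T\le1,\quad N\ge C_1\Theta(T).
\end{equation}

\begin{lemma}[cf.\ \cite{Miller}]\label{Ltel}
If \eqref{interp} holds for some $\beta\ge1$ and all data in $D(L)$, then
\[
\|\vp(T)\|\le e^{C\Theta(T)}\|\cC\vp\|_{L^2(0,T)},\qquad0<T\le1,
\]
where $C$ depends only on $\beta$, $C_1$ and $m$.
\end{lemma}

\begin{proof}
Put $q=1+\frac1{2\beta}$, $t_j=q^{-j/m}T$ and $N_j=q^jC_1\Theta(t_0-t_1)$. Then $N_j\ge C_1\Theta(t_j-t_{j+1})$, and $\sum_{i<j}N_i=2\beta(N_j-N_0)$. Apply \eqref{interp} on each interval $(t_{j+1},t_j)$ with $N=N_j$, and iterate. The remainder tends to zero, and
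\[
\|\vp(T)\|\le\sum_{j\ge0}e^{2\beta N_0-\beta N_j}\|\cC\vp\|_{L^2(0,T)}\le Ce^{2\beta N_0}\|\cC\vp\|_{L^2(0,T)}.\qedhere
\]
\end{proof}

\subsection{Observability}

By \eqref{d4}, the resolvent of $L$ decays polynomially on the imaginary axis. The semigroup is therefore differentiable for $t>0$ \cite[Section 2.4]{Pazy}. Thus every mild solution of \eqref{eq} belongs to $D(L)$ for $t>0$, and its flux is well defined.

\begin{theorem}\label{T1}
Assume {\rm(H1)} and {\rm(H2)}, and let $m$ satisfy \eqref{mdef}. If {\rm(S)} or {\rm(S$'$)} holds, there is $C$, independent of $A\ge1$, $\ve$ and $T\in(0,1]$, such that every mild solution of \eqref{eq} with $L^2$ initial datum satisfies
\[
\|\vp(T)\|_{L^2(\Omega)}^2\le e^{C/T^m}\int_{T/2}^T\|\pt_y\vp(\cdot,1,t)\|_{L^2(\T)}^2\,\mathrm dt.
\]
If $\ve=1$, the inequality holds without any shear condition, with the constant
\[
\exp\big(CT^{-m}+CA^{2/3}T^{-1/3}\big).
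\]
\end{theorem}

\begin{proof}
Lemmas~\ref{Lglue} and \ref{Lfreq} give \eqref{interp}. Apply Lemma~\ref{Ltel} on $(T/2,T)$.
\end{proof}

\begin{theorem}\label{T2}
Assume {\rm(F)}. Let $m=3$ if there is no no-slip wall, and let $m>3$ otherwise. There is $C$ such that, for all $A\ge1$ and $T\in(0,1]$,
\begin{equation}\label{gen}
\cM(T,A)\le\exp\big(CT^{-m}+CA^{2/3}T^{-1/3}\big).
\end{equation}
If {\rm(T)} also holds, then
\[
\sup_{A\ge1}\cM(T,A)\le\exp(CT^{-m}).
\]
\end{theorem}

\begin{proof}
Now $L=Au\cdot\nabla-\Delta$, with domain $H^2\cap H_0^1(\cO)$, and $F=(L+i\tau)w$. By Lemma~\ref{Ltel} and density, it suffices to prove \eqref{interp} with $\cC\vp=\vp|_\omega$. We use the objects of Lemma~\ref{Lgeo}.

{\it Step 1}. Observation from $B$.

Apply Lemma~\ref{Lglue} on each annulus with $\La'=2J\La$. Let $S'$ be a common value of \eqref{Sdef}. Define $W_\tau$ on $\cO_j$ as the weight of that annulus, and put $W_\tau=1$ elsewhere. The function $\chi_jw$ satisfies the Dirichlet condition on $\pt\cO_j$ and has zero flux at $y=1$.

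Take a cutoff $\chi(y)$ supported in $B$ and equal to one on the support of $\nabla\chi_j$. Testing the equation with $\chi^2w$ gives
\[
\|[L,\chi_j]w\|^2\le C\big(\|F\|+\|w\|_{L^2(B)}\big)\|w\|_{L^2(B)}.
\]
Hence $e^{S'}\|[L,\chi_j]w\|\le\|F\|+Ce^{2S'}\|w\|_{L^2(B)}$. Summing \eqref{Pa} over $j$ and adding the term $\chi_0w$, we get
\[
2J\La\|W_\tau w\|\le2J\|W_\tau F\|+C\La e^{2S'}\|w\|_{L^2(B)}.
\]
The same summation applies to \eqref{Pb}. So $L$, observed on $B$, has property $\cP(\La,S)$ with $S$ as in \eqref{Sdef}. Using \eqref{interp} on $(T/2,T)$, we find for $N\ge C_1\Theta(T)$
\begin{equation}\label{fromB}
\|\vp(T)\|\le e^{2N}\|\vp\|_{L^2(B\times(T/2,T))}+e^{-2N}\|\vp(0)\|.
\end{equation}

{\it Step 2}. Transport from $\omega$ to $B$, for $N\le c_1A$.

Let $r_*=\max_ir_i$. Choose a smooth $\phi$ with $-1\le\phi\le0$, equal to $0$ on the discs $\omega_i$ and to $-1$ outside $\omega$. For $0\le t-t_0\le r_*/A$, put $\phi^t=\phi\circ\Psi_{-A(t-t_0)}$. This function is transported by $Au$, and $|\nabla\phi^t|\le C$. Therefore
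\[
\frac{\mathrm d}{\mathrm dt}\|e^{8N\phi^t}\vp\|^2\le CN^2\|e^{8N\phi^t}\vp\|^2.
\]
For $N\le c_1A$ with $c_1$ small, Gronwall's lemma gives
\[
\|\vp(t_0+r_i/A)\|_{L^2(\Psi_{r_i}(\omega_i))}\le e^{4N}\big(\|\vp(t_0)\|_{L^2(\omega)}+e^{-8N}\|\vp(0)\|\big).
\]
If also $N\ge C_1\Theta(T)$ with $C_1$ large, then $r_*/A\le T/2$. Summing over $i$ and integrating in time yields
\[
\|\vp\|_{L^2(B\times(T/2,T))}\le Ce^{4N}\|\vp\|_{L^2(\omega\times(0,T))}+Ce^{-4N}\|\vp(0)\|.
\]
With \eqref{fromB}, this proves \eqref{interp} with $\beta=7$ when $N\le c_1A$.

{\it Step 3}. The range $N\ge c_1A$.

Here a loss $e^{CA}$ is acceptable, and the classical Carleman estimate suffices; compare \cite{GL}. Take $\omega'\Subset\omega$. By \cite{FI}, there is a smooth $\eta$, positive in $\cO$ and zero on $\pt\cO$, with $\nabla\eta\ne0$ on $\overline\cO\setminus\omega'$. Put $\phi=e^{\lambda\eta}$ and $v=e^{s\phi}w$. Then
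\[
e^{s\phi}F=(Q_1+R_1)v+(Q_2+R_2)v-s(\Delta\phi)v,
\]
where
\begin{align*}
Q_1&=-\Delta-s^2|\nabla\phi|^2,&R_1&=-sA\,u\cdot\nabla\phi,\\
Q_2&=2s\nabla\phi\cdot\nabla+2s\Delta\phi,&R_2&=Au\cdot\nabla+i\tau.
\end{align*}
Since $\pt_n\phi\le0$ on $\pt\cO$, integration by parts gives
\begin{align*}
\re(Q_1v,Q_2v)\ge{}&s\int2\phi''(\nabla v,\nabla\bar v)+\Delta\phi|\nabla v|^2-\Delta^2\phi|v|^2\\
&+s^3\int\big(2\phi''(\nabla\phi,\nabla\phi)-|\nabla\phi|^2\Delta\phi\big)|v|^2.
\end{align*}
Fix $\lambda$ large. For large $s$, the right side is at least $c\int_\cO e-C\int_{\omega'}e$, where $e=s|\nabla v|^2+s^3|v|^2$.

Because $u$ is divergence free and tangent to $\pt\cO$, integration by parts bounds the real parts of the other three cross terms by
\[
C\big(A\|\nabla v\|^2+(As^2+A^2s)\|v\|^2\big).
\]
The term $i\tau$ contributes nothing. For $s\ge CA$ and all $\tau$, it follows that
\[
s^{3/2}\|e^{s\phi}w\|\le C\|e^{s\phi}F\|+e^{Cs}\|w\|_{H^1(\omega')}.
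\]
A local energy estimate gives $\|w\|_{H^1(\omega')}^2\le C(\|F\|+A\|w\|_{L^2(\omega)})\|w\|_{L^2(\omega)}$. Hence \eqref{Pa} holds with $W_\tau=e^{s\phi}$, where $s$ and $S$ are of size $A+\La^{2/3}$. Step 3 of Lemma~\ref{Ldiss} applies unchanged on $\cO$ and gives \eqref{Pb}.

Finally, take $\La=20\beta N/T$. Since $N\ge c_1A$ and $N\ge T^{-2}$, we have
\[
S+\log\La\le C\beta^{2/3}N\le c_0\La T
\]
for a large fixed $\beta$. Lemma~\ref{Lfreq} gives \eqref{interp} in this range as well.
\end{proof}

Since $\cM(T,A)$ is nonincreasing in $T$, the bounds for $T=1$ hold for all larger times.

\subsection{Lower bounds}

\begin{theorem}\label{T3}
{\rm(1)} Let $\Gamma\subset\cO\setminus\overline\omega$ be a closed streamline. Suppose that the first nonzero derivative of $\Pi$ at $\Gamma$ has order $n\ge2$. There are $c>0$ and $T_0\in(0,\infty]$, with $T_0=\infty$ if $n\ge3$, such that for every $T<T_0$,
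\[
\cM(T,A)\ge e^{c\sqrt A}\qquad\mbox{for all large }A.
\]

{\rm(2)} Let $\cO=\T\times(-1,1)$, $u=(1+y^4,0)$ and $\omega=\T\times(\frac12,1)$. Then {\rm(F)} holds, and for every $T>0$,
\[
\cM(T,A)\ge\exp(cA^{2/3}T^{-1/3})\qquad\mbox{for all large }A.
\]
Thus the dependence on $A$ in \eqref{gen} is optimal.
\end{theorem}

\begin{proof}
Take area-preserving action-angle coordinates on a thin annulus $U=\T_\theta\times(-\delta,\delta)_y$ around $\Gamma$, disjoint from $\omega$. In them,
\[
L=A\varpi(y)\pt_\theta-\operatorname{div}(\mathbf M\nabla),\qquad\varpi(y)=\varpi_0+\varpi_1y^n+O(y^{n+1}),
\]
where $\varpi_0>0$, $\varpi_1\ne0$, and $\mathbf M$ is smooth and positive definite. Let $L_U$ be the Dirichlet realization on $U$.

Let $\pi_1$ be the projection on the mode $e^{i\theta}$, and let $\Sigma$ multiply the mode $e^{ik\theta}$ by $\sgn(k-1)$. Both commute with $\nabla$. For small $\delta$ and every bounded real $\chi(y)$,
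\begin{equation}\label{mult}
\im\big((\varpi\pt_\theta-i\varpi_0)v,\ \Sigma v+\chi\pi_1v\big)\ge c\|v-\pi_1v\|^2+\int_U\chi\,(\varpi-\varpi_0)|\pi_1v|^2.
\end{equation}
We use $\chi=\chi_r:=\sgn(\varpi-\varpi_0)\min\{1,|y|/r\}$, which is $1/r$-Lipschitz.

{\it Step 1}. A slowly decaying eigenfunction.

Put $\ell=A^{-1/(n+2)}$ and $y=\ell\xi$. Regard
\[
R_A=\big(1+\ell^2(L_U-iA\varpi_0)\big)^{-1}
\]
as an operator on $L^2(\T\times\R_\xi)$, by restriction and extension by zero. Let $\bar a$ be the mean of $\mathbf M_{22}(\cdot,0)$, and let $\mathcal L=-\bar a\pt_\xi^2+i\varpi_1\xi^n$ on $L^2(\R)$. We claim that $R_A\to R:=(1+\mathcal L)^{-1}\pi_1$ in norm.

Let $F_A\rightharpoonup F$ along a sequence $A\to\infty$, and put $w_A=R_AF_A$. The energy estimate bounds $w_A$, $\pt_\xi w_A$ and $\ell\pt_\theta w_A$ in $L^2$. Then \eqref{mult} with $r=\ell$ gives
\[
\ell^{-n}\|w_A-\pi_1w_A\|^2+\int_{|\xi|\ge1}|\xi|^n|\pi_1w_A|^2\le C.
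\]
So $(w_A)$ is precompact in $L^2$, and its limits have the form $e^{i\theta}f(\xi)$ with $f\in H^1(\R)$. Test the equation with $e^{i\theta}\phi(\xi)$, $\phi\in C_0^\infty(\R)$, and note that $\ell\pt_\theta w_A\rightharpoonup0$. This identifies every limit as $RF$. As $R$ is compact, the claim follows.

The operator $\mathcal L$ has an eigenvalue. For $n=2$, a complex Gaussian is an eigenfunction. For $n\ge3$, its domain is that of $-\pt_\xi^2+|\xi|^n$, whose eigenvalues grow like $j^{2n/(n+2)}$. Hence $(1+\mathcal L)^{-1}$ is of trace class. Its trace has positive real part, so Lidskii's theorem gives a nonzero eigenvalue.

By norm convergence, for large $A$ there are $w$ and $\lambda_A$ with
\[
L_Uw=\lambda_Aw,\qquad\|w\|=1,\qquad|\lambda_A-iA\varpi_0|\le CA^{2/(n+2)}\le C\sqrt A.
\]

{\it Step 2}. Exponential localization.

Let $v=\exp\big(\kappa\sqrt A\,(|y|-\delta/4)_+\big)w$, with $\kappa$ small. The weight commutes with the drift. Testing the equation for $v$ with $v$ gives
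\[
\|\nabla v\|^2\le C(\kappa^2A+\sqrt A)\|v\|^2.
\]
Testing it as in \eqref{mult}, with $r=\delta/4$, then gives
\[
A\int_{|y|\ge\delta/4}|v|^2\le C(\kappa^2A+\sqrt A)\|v\|^2.
\]
For small $\kappa$ and large $A$, we deduce $\|v\|^2\le2\int_{|y|\le\delta/4}|w|^2\le2$. Hence the $H^1$ norm of $w$ on $|y|\ge\delta/2$ is at most $e^{-c\sqrt A}$.

{\it Step 3}. Conclusion.

Multiply $w$ by a cutoff in $y$ that equals one for $|y|\le\delta/2$ and vanishes near $|y|=\delta$. The result $\tilde w\in D(L)$ vanishes on $\omega$ and satisfies $\|(L-\lambda_A)\tilde w\|\le e^{-c\sqrt A}$. For $\vp=e^{-tL}\tilde w$, Duhamel's formula gives $\|\vp(t)-e^{-\lambda_At}\tilde w\|\le te^{-c\sqrt A}$. Therefore
\[
\|\vp\|_{L^2(\omega\times(0,T))}\le T^{3/2}e^{-c\sqrt A},\qquad
\|\vp(T)\|\ge\tfrac12e^{-CTA^{2/(n+2)}}-Te^{-c\sqrt A}.
\]
This proves (1).

In case (2), the Fourier modes in $x$ decouple and $n=4$. Let $k\ge1$ be an integer. The solution just constructed for the amplitude $kA$ has the form $e^{ix}f(y,t)$. Then $e^{ikx-(k^2-1)t}f(y,t)$ solves \eqref{ad} with amplitude $A$. Hence, for large $A$,
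\[
\log\cM(T,A)\ge c\sqrt{kA}-k^2T.
\]
Take $k=\lfloor\kappa A^{1/3}T^{-2/3}\rfloor$ with $\kappa$ small.
\end{proof}

\begin{remark}\label{R2}
(1) Assume (F), and suppose that every closed streamline in $K$ with $\Pi'=0$ lies in $\cO\setminus\overline\omega$ and is a critical point of finite order. Theorems~\ref{T2} and \ref{T3} then give a criterion: $\sup_A\cM(T,A)$ is finite for every $T>0$ if and only if $\omega$ meets every closed streamline on which $\Pi'=0$.

(2) We have not treated unobserved centres or saddles, or critical points of $\Pi$ of infinite order. For $n=2$, we do not know whether $\cM(T,A)$ is bounded in $A$ when $T$ is large.

(3) For \eqref{eq}, the proof needs coefficients independent of time and a speed that does not vanish for $y>0$. It also needs $\gamma<2-\alpha$, since $p$ must satisfy $g/2<p<1$. For $\alpha=0$, the endpoint $\gamma=2$ is the quadratic drift, for which a positive minimal time is known in separable models \cite{B,DR}.
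\end{remark}

\end{document}
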